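\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\bigO}{\mathcal{O}}

\title{Low-rank classical shadows from a Gaussian change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many copies of a rank-$r$ state must be measured to predict $M$ observables that are revealed only afterwards? Grier, Liu, and Mahajan proved that $\bigO(\sqrt{rB}\,\eps^{-2}\log M)$ copies suffice, where $\eps$ is the accuracy and $B$ bounds the squared Frobenius norms of the observables. We give a self-contained proof of about a page. For a known measurement whose outcome is a Wishart matrix, one linear substitution in a Gaussian integral gives the exact moment generating function of the outcome, and a Chernoff bound finishes the argument. The proof uses no representation theory, purification, sums over permutations, or median of means, and it yields the best known form of the rank-dependent bound.

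An appendix, not needed for the main theorem, extends the method to approximately low-rank states. In particular, it proves a rank-independent upper bound conjectured by Svetlichnyy.
\end{abstract}

\section{Introduction}

Suppose we hold copies of an unknown state $\chi\in\C^{d\times d}$ and must measure them now, although we will learn only later which observables $O_1,\dots,O_M$ are of interest. How many copies do we need to predict every $\tr(O_i\chi)$ to within $\eps$? This is the \emph{classical shadows} task of Huang, Kueng, and Preskill \cite{HKP20}. When $\|O_i\|_\infty\le1$ and $\tr(O_i^2)\le B$, their single-copy protocol uses $\bigO(B\eps^{-2}\log M)$ samples.

Joint measurements reduce the dependence on $B$ to $\sqrt B$. Grier, Pashayan, and Schaeffer \cite{GPS24} showed this for pure states. Grier, Liu, and Mahajan \cite{GLM24} then obtained $\bigO(\sqrt{rB}\,\eps^{-2}\log M)$ for states of rank $r$, using a specially constructed Schur basis. Their bound has since been sharpened \cite{PSW25,PSTW26} and given a simpler proof by reduction to the pure case \cite{PSTW25}; see Table~\ref{tab:compare}.

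This paper gives a shorter and more elementary proof of their theorem, in its sharpened form.

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$ and $L=\log(2M/\delta)$. For states of rank at most $r$, the classical shadows task (Definition~\ref{def:task}) can be solved with any number of copies
\[
n\ \ge\ \frac{2\sqrt{rBL}}{\eps}+\frac{8L}{\eps^2}.
\]
In particular, for constant $\delta$ the sample complexity is $\bigO(\sqrt{rB}\,\eps^{-2}\log 2M)$.
\end{theorem}

The last sentence is the main theorem of \cite{GLM24}. Up to constants, the displayed bound also follows from \cite[Proposition 4.7]{PSTW26}, as noted in \cite{Sve26}. Our contribution to Theorem~\ref{thm:main} is therefore the proof.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}\hline
 & Rank-dependent bound & Main tools\\\hline
\cite{GLM24} & $\sqrt{rB}\,L/\eps^2$ & Schur basis, Young symmetrizers\\\hline
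\cite{PSW25} & $\sqrt{rB}\,L/\eps+L/\eps^2$ & representation theory of the unitary group\\\hline
\cite{PSTW25} & $\sqrt{rB}\,L/\eps+L/\eps^2$ & random purification, symmetric subspace moments\\\hline
\cite{PSTW26} & $\sqrt{rBL}/\eps+L/\eps^2$ & sub-gamma analysis of the purification estimator\\\hline
Theorem~\ref{thm:main} & $\sqrt{rBL}/\eps+L/\eps^2$ & a Gaussian change of variables\\\hline
\end{tabular}
\caption{Joint measurement bounds for states of rank $r$, with constants omitted.}
\label{tab:compare}
\end{table}

\subsection{Proof overview and technical contributions}

\paragraph{The Wishart Measurement}
Let $W=GG^\dagger$, where $G$ is a $d\times r$ complex Gaussian matrix, and let $\Omega$ be the mean of $W^{\otimes n}$. We use the pretty good measurement \cite{HW94} of this ensemble, whose elements are the operators $W^{\otimes n}$ divided by $\Omega$. We never compute $\Omega$. We need only that it commutes with tensor powers and that its support contains that of $\chi^{\otimes n}$.

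\paragraph{Cancelling the Normalization}
Weighting the Gaussian density by $e^{\tr(AW)}$ changes its covariance to $T=(I-A)^{-1}$. Up to a determinant, this turns $\Omega$ into $\Omega T^{\otimes n}$, and $\Omega$ then cancels against the normalization of the measurement. The outcome $\Psi$ therefore satisfies
\begin{equation}\label{eq:mgf}
\E\,e^{\tr(A\Psi)}=(\det T)^r\,\big(\tr(\chi T)\big)^n .
\end{equation}
This identity also explains the bound. Taking $A=tO$ shows that $\tr(O\Psi)$ has the law of
\[
\tr(OW)+\xi_1X_1+\dots+\xi_nX_n,
\]
where each $X_i$ is the result of measuring $O$ on $\chi$, each $\xi_i$ is exponential with mean one, and all variables are independent. The sum behaves as if we had known $O$ in advance, and costs $L/\eps^2$ copies. The first term is noise with known mean and variance $r\tr(O^2)$, and costs $\sqrt{rBL}/\eps$ copies.

\paragraph{Comparison with Earlier Proofs}
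The simplest earlier proof we know is that of Pelecanos, Spilecki, Tang, and Wright \cite{PSTW25}, with the random purification channel of \cite{TWZ25} constructed as by Girardi, Mele, and Lami \cite{GML25} (see also \cite{LT26}). That route builds the channel with an $r$-dimensional ancilla, applies the symmetric subspace measurement, computes a second moment from permutations of $n+2$ registers, and amplifies by a median. We keep one ingredient of it: the observation that a unitarily invariant average commutes with tensor powers, which is also the key step of \cite{GML25}. Identity~\eqref{eq:mgf} replaces both the channel and the moment calculation, and makes amplification unnecessary.

We claim no novelty for the measurement. Pretty good measurements were used for tomography in \cite{HHJ17}, and \cite[Appendix A]{PSTW25} shows that the purification algorithm is one. Closest to ours is the Gaussian joint measurement of Nayak and Zhou \cite{NZ26}, in which the number of columns of $G$ is part of the outcome. They prove a second moment identity for it without explicit representation theory, and apply it to tomography. In work on Gaussian states, Rubin \cite[Section H.6.7]{Rub26} obtains related Gamma laws and an exponential moment bound for a coherent-state readout of one Howe duality block. The substitution we use is the classical one for the Laplace transform of the Wishart law (see \cite{Goo63}). Our point is that applying it to the operator $W^{\otimes n}$ carries out the whole analysis.

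\subsection{Discussion and open problems}

Grier, Liu, and Mahajan asked for a protocol that tolerates states which are only close to having low rank. A small change to the measurement gives one.

\begin{theorem}\label{thm:robust}
Let $s\ge0$ be an integer and $\eta\in[0,1]$. For states whose $s$ largest eigenvalues sum to at least $1-\eta$, the sample complexity of the classical shadows task is
\[
\bigO\!\left(\frac{\sqrt{sBL}}{\eps}+\frac{\eta^{1/3}(BL)^{2/3}}{\eps^{4/3}}+\frac{L}{\eps^2}\right),
\qquad L=\log(2M/\delta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:robust}. Taking $s=0$ and $\eta=1$ gives $\bigO((BL)^{2/3}\eps^{-4/3}+L\eps^{-2})$ for all states. This improves the term $B^{2/3}L\,\eps^{-4/3}$ of \cite{PSW25} by a factor $L^{1/3}$, as conjectured by Svetlichnyy \cite{Sve26}. Together, our two theorems match the lower bound \cite[Theorem 3.2]{Sve26} throughout its range of validity.\footnote{That paper constrains only the Frobenius norm of the traceless part $O_0=O-\tr(O)I/d$. Our bounds cover this class: estimate $O_0/2$ to accuracy $\eps/2$.}

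We address only sample complexity, and our measurements take the promise ($r$, or $s$ and $\eta$) as input. We leave open whether the measurement behind Theorem~\ref{thm:robust} has an efficient circuit.

\section{Preliminaries}

Logarithms are natural, $\|\cdot\|_\infty$ is the spectral norm, and $\preceq$ is the positive semidefinite order. For $X\succeq0$, the pseudoinverse $X^+$ inverts the nonzero eigenvalues of $X$. It is a polynomial in $X$, and $X^+X$ projects onto the support of $X$.

\begin{definition}[Classical Shadows Task]\label{def:task}
A protocol measures $\chi^{\otimes n}$ and outputs a matrix $\hat\chi$. It solves the task for a class of states if, for every $\chi$ in the class and all Hermitian $O_1,\dots,O_M$ with $\|O_i\|_\infty\le1$ and $\tr(O_i^2)\le B$,
\[
\Pr\Big[\max_i|\tr(O_i\hat\chi)-\tr(O_i\chi)|\le\eps\Big]\ge1-\delta .
\]
The protocol may not depend on the observables.
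\end{definition}

Let $G\in\C^{d\times r}$ have the standard Gaussian density $\pi^{-dr}e^{-\tr(G^\dagger G)}$, and let $W=GG^\dagger$. For every unitary $U$, the matrices $UG$ and $G$ have the same law. We write $\E_W$ for the Gaussian average, and reserve $\E$ for averages over measurement outcomes.

\begin{fact}[Change of variables]\label{fact:tilt}
Let $A\prec I$ be Hermitian and $T=(I-A)^{-1}$. Then
\[
\E_W\big[e^{\tr(AW)}\,W^{\otimes n}\big]=(\det T)^r\;\E_W\big[(T^{1/2}WT^{1/2})^{\otimes n}\big].
\]
\end{fact}
\begin{proof}
The left side is $\pi^{-dr}\int e^{-\tr(G^\dagger T^{-1}G)}(GG^\dagger)^{\otimes n}\,dG$. Substitute $G=T^{1/2}G'$. Each of the $r$ columns contributes the real Jacobian $|\det T^{1/2}|^2=\det T$.
\end{proof}

\section{Building classical shadows}\label{sec:main}

Throughout this section $\chi$ has rank at most $r$. Define
\[
\Omega=\E_W[W^{\otimes n}],\qquad \Pi=\Omega^+\Omega .
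\]

\begin{algorithm}[H]
\caption{Classical shadows from the Wishart measurement}\label{alg:main}
\begin{algorithmic}[1]
\State Measure $\chi^{\otimes n}$ with the POVM that has density $\Omega^+W^{\otimes n}$ with respect to the law of $W$, together with a failure element $I-\Pi$. Call the resulting matrix $\Psi$.
\State Return $\hat\chi=(\Psi-rI)/n$.
\end{algorithmic}
\end{algorithm}

\subsection{Step 1: Validity of the measurement}

\begin{lemma}\label{lem:valid}
(i) $\Omega$ commutes with $X^{\otimes n}$ for every $X\succeq0$. (ii) $\chi^{\otimes n}\Pi=\chi^{\otimes n}$.
\end{lemma}
\begin{proof}
(i) By unitary invariance, $\Omega$ commutes with $U^{\otimes n}$ for every unitary $U$. So for Hermitian $H$, the entire function $z\mapsto[\Omega,(e^{zH})^{\otimes n}]$ vanishes on the imaginary axis, and hence at $z=1$. This covers all $X\succ0$, and continuity gives the rest.

(ii) Suppose $\Omega v=0$. The function $G\mapsto v^\dagger(GG^\dagger)^{\otimes n}v$ is continuous and nonnegative with Gaussian mean zero, so it vanishes everywhere. As $\chi$ has rank at most $r$, it equals $GG^\dagger$ for some $G\in\C^{d\times r}$. Hence $\chi^{\otimes n}v=0$.
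\end{proof}

By (i), $\Omega^+W^{\otimes n}$ is a product of commuting positive semidefinite matrices, so it is positive semidefinite. Its mean is $\Pi$, so Algorithm~\ref{alg:main} uses a valid POVM. By (ii), the failure outcome has probability zero.

\subsection{Step 2: Moment generating function of the outcome}

\begin{lemma}\label{lem:mgf}
Let $A\prec I$ be Hermitian and $T=(I-A)^{-1}$. Then $\E\,e^{\tr(A\Psi)}=(\det T)^r(\tr(\chi T))^n$.
\end{lemma}
\begin{proof}
Fact~\ref{fact:tilt} and Lemma~\ref{lem:valid}(i) give
\begin{equation}\label{eq:tilt}
\E_W\big[e^{\tr(AW)}W^{\otimes n}\big]
=(\det T)^r\,(T^{1/2})^{\otimes n}\,\Omega\,(T^{1/2})^{\otimes n}
=(\det T)^r\,\Omega\,T^{\otimes n}.
\end{equation}
By the Born rule and Lemma~\ref{lem:valid}(ii),
\begin{align*}
\E\,e^{\tr(A\Psi)}
&=\tr\Big(\chi^{\otimes n}\,\Omega^+\,\E_W\big[e^{\tr(AW)}W^{\otimes n}\big]\Big)\\
&=(\det T)^r\tr\big(\chi^{\otimes n}\,\Pi\,T^{\otimes n}\big)
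=(\det T)^r\big(\tr(\chi T)\big)^n.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix one of the observables $O$. Put $\mu=r\tr(O)+n\tr(O\chi)$ and $V=rB+2n$, and let
\[
Z=\tr(O\Psi)-\mu=n\big(\tr(O\hat\chi)-\tr(O\chi)\big).
\]
Let $|t|\le1/2$ and $T=(I-tO)^{-1}$. For $|x|\le1/2$ we have $-\log(1-x)\le x+x^2$ and $(1-x)^{-1}\le1+x+2x^2$. Applying these to the eigenvalues of $tO$ gives
\[
\log\det T\le t\tr(O)+t^2B,\qquad \tr(\chi T)\le1+t\tr(O\chi)+2t^2 .
\]
Since $1+y\le e^y$, it follows that
\begin{equation}\label{eq:scalar}
(\det T)^r\big(\tr(\chi T)\big)^n\le e^{t\mu+t^2V}.
\end{equation}
Lemma~\ref{lem:mgf} now gives $\E\,e^{tZ}\le e^{t^2V}$. Markov's inequality with $t=\pm n\eps/(2V)$, for which $|t|\le1/4$, yields
\[
\Pr\big[|Z|>n\eps\big]\le2\exp\Big(-\frac{n^2\eps^2}{4V}\Big).
\]
Write the hypothesis as $n\ge\alpha+\beta$, with $\alpha=2\sqrt{rBL}/\eps$ and $\beta=8L/\eps^2$. Then $n^2\ge\alpha^2+n\beta=4VL/\eps^2$, so this probability is at most $2e^{-L}=\delta/M$. A union bound proves the first claim.

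If $B\ge1$, as in the normalization $\|O\|_\infty=1$ of \cite{GLM24}, then $\lceil\alpha+\beta\rceil=\bigO(\sqrt{rB}\,L/\eps^2)$, which is the second claim. If $B<1$, note that $\|O_i\|_\infty\le\sqrt B$. For $\eps\ge\sqrt B$ we may output $\hat\chi=0$. Otherwise, the case $B=1$ applied to $O_i/\sqrt B$ with accuracy $\eps/\sqrt B$ uses $\bigO(\sqrt r\,BL/\eps^2)$ copies, and $B\le\sqrt B$.
\end{proof}

\appendix

\section{Approximately Low-Rank States}\label{app:robust}

This appendix proves Theorem~\ref{thm:robust}. In Section~\ref{sec:main}, the rank of $\chi$ served only to exclude the failure outcome. We now treat $r$ as a free parameter, and make failure unlikely by allowing the measurement to ignore $q<n$ of the copies.

For $S\subseteq[n]$, let $X^S$ be the tensor product with $X$ in the positions of $S$ and $I$ elsewhere. Define
\[
R(W)=\sum_{|S|=n-q}W^S,\qquad \Omega_q=\E_W[R(W)],\qquad \Pi_q=\Omega_q^+\Omega_q .
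\]
Lemma~\ref{lem:valid}(i), applied on each $S$, shows that $\Omega_q$ commutes with $X^{\otimes n}$ for all $X\succeq0$. It therefore commutes with $R(W)$, which is the coefficient of $z^q$ in $(W+zI)^{\otimes n}$. So the density $\Omega_q^+R(W)$ and the failure element $I-\Pi_q$ form a POVM. We use it in Algorithm~\ref{alg:main}, returning $0$ on failure, and keep the notation $\Psi,\mu,V,Z$.

\subsection{Concentration}

\begin{lemma}\label{lem:tail}
For every state $\chi$, we have $\Pr[\text{no failure and }|Z|>n\eps+q]\le2\exp(-n^2\eps^2/(4V))$.
\end{lemma}
\begin{proof}
Let $|t|\le1/2$ and $T=(I-tO)^{-1}$, so that $I\preceq e^{|t|}T$. Use \eqref{eq:tilt} on the positions in $S$, and this inequality on the other $q$ positions. Summing over $S$ gives
\[
\E_W\big[e^{t\tr(OW)}R(W)\big]\preceq e^{|t|q}(\det T)^r\,\Omega_q\,T^{\otimes n}.
\]
By commutation, $\chi^{\otimes n}\Omega_q^+\succeq0$ and $\Pi_qT^{\otimes n}\preceq T^{\otimes n}$. Taking the trace against $\chi^{\otimes n}\Omega_q^+$ and using \eqref{eq:scalar}, we get
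\[
\E\big[e^{tZ}\mathbf 1_{\text{no failure}}\big]
\le e^{|t|q-t\mu}(\det T)^r\big(\tr(\chi T)\big)^n\le e^{|t|q+t^2V}.
\]
Apply Markov's inequality with $t=\pm n\eps/(2V)$.
\end{proof}

\subsection{Probability of failure}

Work in an eigenbasis of $\chi$, with eigenvalues $p_1\ge\dots\ge p_d$. The basis vectors of $(\C^d)^{\otimes n}$ are then indexed by words $a\in[d]^n$. Call $a$ \emph{good} if there are a set $S$ of $n-q$ positions and a coloring $c\colon S\to[r]$ such that $a$ is nondecreasing along each color class. Otherwise call it \emph{bad}. The next lemma adapts a leading-word argument of Latyshev \cite{Lat72}.

\begin{lemma}\label{lem:words}
The failure probability is at most the probability that a word with independent letters drawn from $p$ is bad.
\end{lemma}
\begin{proof}
Let $v\ne0$ lie in $\ker\Omega_q$, and let $a$ be the lexicographically largest word with $v_a\ne0$. We claim that $a$ is bad. Suppose instead that $(S,c)$ shows it is good. As in Lemma~\ref{lem:valid}(ii), $v^\dagger W^Sv$ vanishes identically, so $(G^\dagger)^Sv=0$ for every $G$. The coordinate of this vector indexed by $c$ on $S$ and by $a$ off $S$ is
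\[
\sum_{b\,:\;b=a\text{ off }S}v_b\prod_{i\in S}\overline{G_{b_i,c_i}},
\]
which must be the zero polynomial in the entries of $\overline G$. A word $b$ gives the same monomial as $a$ exactly when it rearranges $a$ within color classes. Since $a$ is sorted within each class, any such $b\ne a$ is lexicographically larger than $a$, and so $v_b=0$. The monomial thus has coefficient $v_a\neq0$, a contradiction.

Each eigenspace $E$ of $\chi^{\otimes n}$ is spanned by words and is invariant under $\Omega_q$. By the claim, restriction to the bad coordinates is injective on $E\cap\ker\Omega_q$. So $\dim(E\cap\ker\Omega_q)$ is at most the number of bad words in $E$. Multiplying by the eigenvalue and summing over $E$ gives
\[
\tr\big(\chi^{\otimes n}(I-\Pi_q)\big)\le\sum_{a\text{ bad}}p_{a_1}\cdots p_{a_n}.\qedhere
\]
\end{proof}

We bound this sum with the usual first moment estimate for monotone subsequences (see \cite{Ham72}). The resulting scale $r\approx\sqrt n$ for general states already appears in \cite{PSW25,PSTW25,NZ26}.

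\begin{lemma}\label{lem:bad}
If $\sum_{i>s}p_i\le\eta$ and $r=s+\lfloor5\sqrt{n\eta}\rfloor$, then the random word is bad with probability at most $e^{-q}$.
\end{lemma}
\begin{proof}
Let $k=r-s+1>5\sqrt{n\eta}$. A \emph{chain} is a set of $k$ positions whose letters all exceed $s$ and strictly decrease from left to right. Take a maximal family of disjoint chains, and suppose it covers at most $q$ positions. Delete exactly $q$ positions, including all the covered ones, so that no chain remains. Give a remaining position $i$ the color $a_i$ if $a_i\le s$. Otherwise give it the color $s+\ell$, where $\ell\le k-1$ is the length of the longest strictly decreasing subsequence of the remaining word that ends at $i$. Every color class is nondecreasing, so the word is good.

A bad word therefore has $j=\lfloor q/k\rfloor+1$ disjoint chains. A fixed set of $k$ positions is a chain with probability at most $\eta^k/k!$, independently for disjoint sets. Using $k!\ge(k/e)^k$ and $e^3<25$, the probability of a bad word is at most
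\[
\left(\binom nk\frac{\eta^k}{k!}\right)^{j}\le\left(\frac{e^2n\eta}{k^2}\right)^{kj}\le e^{-kj}\le e^{-q}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

\begin{proof}
Take $n=\lceil\alpha+\beta+\gamma\rceil$, where
\[
\alpha=\frac{2\sqrt{sBL}}{\eps},\qquad
\beta=\frac{8L}{\eps^2},\qquad
\gamma=\Big(\frac{20\sqrt\eta\,BL}{\eps^2}\Big)^{2/3}.
\]
Choose $r$ as in Lemma~\ref{lem:bad}; it is positive because $s=0$ forces $\eta=1$. Let $q=\lceil L\rceil$, so that $q\le2L\le n\eps$. Then
\[
n^2\ge\alpha^2+n\beta+\sqrt n\,\gamma^{3/2}
=\frac{4L}{\eps^2}\Big(\big(s+5\sqrt{n\eta}\big)B+2n\Big)\ge\frac{4VL}{\eps^2}.
\]
By Lemmas~\ref{lem:words} and~\ref{lem:bad}, the measurement fails with probability at most $e^{-q}\le\delta$. By Lemma~\ref{lem:tail} and a union bound, the probability that it does not fail but some estimate has error above $\eps+q/n$ is at most $\delta$. So all $M$ estimates are within $2\eps$ with probability at least $1-2\delta$. Halving $\eps$ and $\delta$ changes $n$ by at most a constant factor.
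\end{proof}

\end{document}
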